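# Non-conservative optimal transport beyond the perturbative regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kováčová, Menz and Patel proved that non-conservative optimal transport with cost $h(|x-y|)$ and mass-change factor $e^{-k\,d(|x-y|)}$ is solved by a map when $k$ is small. We study how far this extends when source and target lie in one convex body. For convex $C^2$ profiles with zero slope at the origin and $h''>0$ we find the best constant. Beyond it we construct smooth positive densities with no optimal map. For $d=h$ the sharp condition is that every route preserves a fraction $1/e$ of the mass. The restriction on $k$ is not only a worst-case phenomenon. In dimension $n\ge2$, if $h/d$ is non-decreasing, then *every* pair of distinct densities bounded above and below has infinitely many optimal plans for all large $k$, and one of them spreads mass over spheres. If also $h/d\to0$ at the origin, this happens for every $k>0$.

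## 1 Introduction

The question whether mass can be moved optimally by a map goes back to Monge. For quadratic cost and an absolutely continuous source, Brenier [Bre91] showed that the optimal plan is unique and induced by a map. Gangbo and McCann [GM96] extended this to strictly convex costs. Recently, Kováčová, Menz and Patel [KMP25] introduced a model in which a unit of mass sent from $x$ arrives at $y$ as $m(x,y)$ units. Given probability measures $\mu$ and $\nu$, the problem is

$$V:=\min_{\pi\in\Gamma_m(\mu,\nu)}\int c\,d\pi. \tag{KP}$$

Here $\pi\in\Gamma_m(\mu,\nu)$ means that $\pi$ has first marginal $\mu$ and that $m\pi$ has second marginal $Z\nu$, where $Z=\int m\,d\pi$.

For $c=h(|x-y|)$ and $m=e^{-kd(|x-y|)}$, it is shown in [KMP25, Proposition 3.23] that optimal plans are maps if $k$ is small. The hypotheses include $h'>\varepsilon d'$ and $h''>\varepsilon d''$. For quadratic cost and $m=1-kc$, on the other hand, no smallness is needed beyond $m>0$ [KMP25, Proposition 3.25]. One might therefore suspect that smallness is an artifact of the proof.

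We show that it is not. Only the shape of the target is prescribed, so it can be cheaper to spill surplus mass on a short trip than to carry it away. A trip made only for spilling has a preferred length but no preferred direction. This destroys uniqueness. For measures on one convex body in $\mathbb R^n$, we prove the following.

- The *best constant* in the perturbative result, under its hypotheses and in every dimension. Beyond this constant there are smooth positive densities with *no optimal map* (see Section 3.2).
- A *criterion for non-uniqueness*, valid for continuous isotropic losses and increasing radial costs, for $n\ge2$ and densities bounded above and below. It also produces an optimal plan with a $(2n-1)$-dimensional part (see Section 3.3).
- *Failure for every pair* of distinct such densities. This holds for all large $k$ if $h/d$ is non-decreasing. It holds for all $k>0$ if in addition $h/d\to0$ at the origin, for example for quadratic cost and $m=e^{-k|x-y|}$ (see Section 3.4).
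- A *dichotomy* in the same setting for $m=e^{-kc}$ with $h$ convex and $C^1$: the optimal plan is unique if and only if the Kantorovich potential is at most $1/k$ (see Section 3.5).

The last three results exhibit optimal plans that are not maps. They do not exclude that some other optimal plan is a map, and we leave that question open.

## 2 Motivating example: Spilling mass on purpose

The following assumption holds throughout.

**Assumption 2.1.** The set $\mathcal X\subset\mathbb R^n$ is compact and convex, with non-empty interior and diameter $D$. Both $\mu$ and $\nu$ are probability measures on $\mathcal X$. We have $c(x,y)=h(|x-y|)$ and $m(x,y)=m(|x-y|)$, with profiles that are continuous on $[0,D]$. The function $h$ is strictly increasing, $h(0)=0$, and $0<m\le m(0)=1$.

We write $\underline m=\min m$, so that $\underline m\le Z\le1$ for every plan.

**Example 2.2.** Two depots at distance $r$ from each other hold half of the mass each. A third site lies at distance $L$ from both. The target asks for one quarter at each depot and one half at the third site.

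Suppose that the depots symmetrically exchange a small total mass $s$ and export a total mass $q$. The target condition reads $1-q-(1-m(r))s=m(L)q$. Hence the cost is

$$t+s\big[h(r)-t(1-m(r))\big],\qquad t=\frac{h(L)}{1+m(L)}.$$

The exchange moves no net mass. Still, it lowers the cost as soon as $t>h(r)/(1-m(r))$.

This ratio is the cost of destroying one unit of mass by trips of length $r$.

**Definition 2.3 (Price of disposal).** With the convention $\inf\emptyset=\infty$, we set

$$\tau:=\inf\Big\{\frac{h(r)}{1-m(r)}\ :\ 0<r\le D,\ m(r)<1\Big\}.$$

For $m=e^{-kc}$ and for $m=1-kc$ one has $\tau=1/k$. For $c=|x-y|^p$ with $p>1$, and $m=e^{-k|x-y|}$ or $m=1-k|x-y|$, one has $\tau=0$.

In the continuum, the second depot is replaced by a whole sphere. The difficulty is that rerouting mass on these spheres must preserve both marginal constraints exactly.

## 3 Beyond the perturbative regime

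Section 3.1 recalls duality, and Section 3.2 determines the best constant. Section 3.3 constructs diffuse optimal plans. Sections 3.4 and 3.5 show when they occur.

### 3.1 Kantorovich potentials

By [KMP25, Theorems 3.3, 3.13 and 3.17], (KP) has a minimizer, and there are continuous functions $\varphi,\psi$ on $\mathcal X$ with

$$\varphi(x)=\min_y\big(c(x,y)-m(x,y)\psi(y)\big),\qquad \psi(y)=\min_x\frac{c(x,y)-\varphi(x)}{m(x,y)}, \tag{1}$$

and with $\int\psi\,d\nu=0$ and $\int\varphi\,d\mu=V$. We fix such a pair.

We call $x$ and $y$ *partners* if $c(x,y)=\varphi(x)+m(x,y)\psi(y)$. The pairs of partners form the closed *contact set*. For $\pi\in\Gamma_m(\mu,\nu)$,

$$\int(c-\varphi-m\psi)\,d\pi=\int c\,d\pi-V.$$

So $\pi$ is optimal if and only if it is concentrated on the contact set.

Since $\psi$ takes a non-negative value, (1) gives

$$\varphi(x)\le\max_y c(x,y)\le h(D). \tag{2}$$

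Since $\psi$ also takes a non-positive value, $\varphi$ is non-negative somewhere. By (1), both potentials are then bounded in absolute value by $h(D)/\underline m$. If $c$ and $m$ are Lipschitz, so are $\varphi$ and $\psi$, with constants independent of $\mu$ and $\nu$.

If $\mu$-a.e. $x$ has only one partner, then the optimal plan is unique and induced by a map. If $\nu$-a.e. $y$ has only one partner, then it is unique and induced by a *dual map* $y\mapsto x$, as in [KMP25, Definition 3.18].

### 3.2 The best constant for optimal maps

**Assumption 3.1.** We have $m=e^{-kd}$ with $k>0$. The functions $h,d\in C^2([0,D])$ vanish at $0$ together with their first derivatives. Moreover, $h''>0$ on $(0,D]$, $d''\ge0$, and $d\not\equiv0$.

This covers the profiles of [KMP25, Proposition 3.23] with non-constant $d$, since adding constants to $h$ and $d$ does not change the optimal plans.

**Theorem 3.2 (Best constant).** *Let $n\ge1$, let Assumption 3.1 hold, and define $K\in[0,\infty)$ by*

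$$\frac1K=\sup_{0<r<D}\frac{d''(r)\big(h(D)-h(r)\big)-d'(r)h'(r)}{h''(r)}.$$

*(i) Let $k\le K$. If $\mu$ is absolutely continuous, the optimal plan is unique and induced by a map. If $\nu$ is absolutely continuous, it is unique and induced by a dual map.*

*(ii) Let $k>K$. Then there are $\mu,\nu$ with smooth, strictly positive densities on $\mathcal X$ for which no optimal plan is induced by a map.*

The supremum is positive, because the numerator is the derivative of $d'(h(D)-h)$, which vanishes at both endpoints but not identically. The proof uses the functions

$$F_t(r):=h'(r)+k\,d'(r)\big(h(r)-t\big).$$

With $\bar t:=h(D)$, the condition $k\le K$ says exactly that $F_{\bar t}$ is non-decreasing on $[0,D]$.

**Example 3.3 (The threshold $1/e$).** For $d=h$ we have $F_{\bar t}=h'\,(1-k\bar t+kh)$. This function is increasing if $k\bar t\le1$, and negative near $0$ otherwise. Hence $K=1/h(D)$, and

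$$k\le K\iff \underline m\ge 1/e,$$

whatever the profile $h$ and the dimension.

Part (i) refines the argument of [KMP25]. For part (ii), we find two destinations whose supporting functions are tangent and ordered. A source point that serves the first destination is then forced to serve the second as well.

*Proof of Theorem 3.2.* For $t<\bar t$ we have $F_t'=F'_{\bar t}+k(\bar t-t)d''$. At points of $(0,D)$ where $d''=0$, we also have $F_t'=h''+kd'h'>0$. Therefore

$$k\le K\quad\Longrightarrow\quad F_t'>0\ \text{ on }(0,D)\text{ for all }t<\bar t. \tag{3}$$

Define

$$G_{x,y,t}(x'):=c(x',y)-\frac{c(x,y)-t}{m(x,y)}\,m(x',y).$$

At $x'=x$ this function has value $t$ and gradient

$$P(x,y,t):=F_t(r)\,\frac{x-y}{r},\qquad r=|x-y|,$$

with $P=0$ for $r=0$. For $r>0$, its Hessian there has the eigenvalues

$$F_t'(r)-kd'(r)F_t(r)\ \text{ along }x-y,\qquad F_t(r)/r\ \text{ orthogonally to }x-y. \tag{4}$$

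If $x$ and $y$ are partners, then $\varphi\le G_{x,y,\varphi(x)}$ on $\mathcal X$, with equality at $x$.

*Proof of (i).* Let $x$ be an interior point at which $\varphi$ is differentiable. Then $\varphi(x)<\bar t$ by (2), and every partner $y$ solves $P(x,y,\varphi(x))=\nabla\varphi(x)$. By (3) and $F_t(0)=0$, this equation determines $y$. Rademacher's theorem gives the first claim.

Now let $\nu$ be absolutely continuous. Then $\varphi<\bar t$ everywhere, since otherwise (1) would give $\psi<0$ in the interior of $\mathcal X$. Let $y$ be an interior point at which $\psi$ is differentiable, and put $H(r)=h(r)-\psi(y)m(r)$. A partner $x$ at distance $r$ satisfies

$$H(r)=\varphi(x)<\bar t,\qquad \nabla\psi(y)=\frac{H'(r)}{m(r)}\,\frac{y-x}{r},$$

where the last expression is $0$ for $r=0$. Direct computation gives

$$\Big(\frac{H-\bar t}{m}\Big)'=\frac{F_{\bar t}}{m}\ge0,\qquad \Big(\frac{H'}{m}\Big)'(r)=\frac{F_t'(r)}{m(r)}\bigg|_{t=H(r)}.$$

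By the first identity, $\{H<\bar t\}$ is an interval starting at $0$. By the second and (3), $H'/m$ increases strictly from $0$ on this interval. So $\nabla\psi(y)$ determines $x$.

*Proof of (ii). Step 1: two ordered branches.* Since $k>K$, the derivative $F'_{\bar t}$ is negative somewhere in $(0,D)$. Choose interior points $x_0,y_0$ whose distance $L$ is so close to $D$ that, with $t_0=h(L)$, the function $F:=F_{t_0}$ has negative derivative somewhere in $(0,L)$. Note that $F(0)=0<F(L)$.

By Sard's theorem there is $r_1\in(0,L)$ such that $F'(r_1)<0$ and $p:=F(r_1)$ is a non-zero regular value of $F$. Let $r_2$ be the first solution of $F=p$ in $[0,L]$ if $p>0$, and the last one if $p<0$. Then $F'(r_2)>0$ and $p(r_1-r_2)>0$. Since $d'$ is non-decreasing,

$$\frac p{r_2}>\frac p{r_1},\qquad F'(r_2)-kd'(r_2)p>F'(r_1)-kd'(r_1)p. \tag{5}$$

Put $y_i=x_0+r_i(y_0-x_0)/L$. These are interior points, and $P(x_0,y_1,t_0)=P(x_0,y_2,t_0)$. The matrix $D_yP(x_0,y_2,t_0)$ is invertible, with eigenvalues $-F'(r_2)$ and $-p/r_2$.

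The implicit function theorem now gives closed balls $U,W\subset\mathcal X$ centred at $x_0,y_1$, an open interval $I\ni t_0$, and a continuous map

$$Y:U\times W\times I\to\mathcal X\setminus W,\qquad P\big(x,Y(x,y,t),t\big)=P(x,y,t),\qquad Y(x_0,y_1,t_0)=y_2.$$

By (4) and (5), we may shrink these sets so that the Hessian of $G_{x,Y(x,y,t),t}-G_{x,y,t}$ is at least $2\kappa\,\mathrm{Id}$ on $U$, for some $\kappa>0$. This difference vanishes at $x$ together with its gradient. Hence

$$G_{x,Y(x,y,t),t}(x')\ge G_{x,y,t}(x')+\kappa|x-x'|^2\qquad\text{for }x'\in U. \tag{6}$$

*Step 2: the measures.* Suppose that $\mu$ and $\nu$ give mass at least $1-\delta$ to the balls of radius $\delta$ around $x_0$ and $y_0$, respectively. The second marginal of any plan is at most $\nu/\underline m$, so $|V-t_0|\le C\delta$. Since $V=\int\varphi\,d\mu$ and $\varphi$ is uniformly Lipschitz, it follows that $|\varphi(x_0)-t_0|\le C'\delta$.

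We can therefore fix $\delta$, and shrink $U$ to radius $\delta$, so that $\varphi(U)\subset I$ for all such measures. Fix such a $\nu$ with smooth positive density. Fix also a probability measure $\mu_0$ with smooth density supported in $U$, and set

$$\mu=(1-\eta)\mu_0+\eta\nu,\qquad 0<\eta\le\delta.$$

The constants below do not depend on $\eta$.

*Step 3: forced splitting.* Suppose that a map $T$ induces an optimal plan. Then

$$\mu\big(U\cap T^{-1}(W)\big)\ge\underline m\,\nu(W)-\eta.$$

For small $\eta$, Lusin's theorem gives a compact set $E\subset U\cap T^{-1}(W)$ with $|E|\ge c_1>0$, such that $T$ is continuous on $E$ and $T(x)$ is a partner of $x$ for every $x\in E$.

For $x\in E$ put $\Theta(x)=Y(x,T(x),\varphi(x))$. Write $g_y=(c(\cdot,y)-\varphi)/m(\cdot,y)$. From (6), $\varphi\le G_{x,T(x),\varphi(x)}$ and $m\le1$ we obtain

$$g_{\Theta(x)}(x')\ge g_{\Theta(x)}(x)+\kappa|x-x'|^2\qquad\text{for }x\in E,\ x'\in U. \tag{7}$$

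For $x,x'\in E$, add (7) to the same inequality with $x$ and $x'$ exchanged. Since $\nabla_yg_y(x)$ is uniformly Lipschitz in $x$, this gives

$$2\kappa|x-x'|^2\le C\,|x-x'|\,|\Theta(x)-\Theta(x')|.$$

Thus $\Theta$ has a Lipschitz inverse, and $\nu(\Theta(E))\ge c_2>0$.

The partners of a point $y$ are the minimizers of $g_y$. By (7), the only possible partner of $\Theta(x)$ in $U$ is $x$. But $T(x)\in W$, and $W$ is disjoint from $\Theta(E)$. So all the mass arriving in $\Theta(E)$ starts outside $U$, and $\underline m\,c_2\le\eta$. This is false for small $\eta$. ∎

### 3.3 Diffuse optimal plans

From now on $n\ge2$. Let $\sigma_r$ be the uniform probability measure on the sphere of radius $r$ around $0$. Let $\Sigma_r$ be the image of $dx\,\sigma_r(d\xi)$ under $(x,\xi)\mapsto(x,x+\xi)$. It is a multiple of the surface measure on $\{|x-y|=r\}$. For a Borel set $E$ we write

$$M_rE(x):=\sigma_r\{\xi:\ x+\xi\in E\}.$$

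**Definition 3.4.** A pair $(\mu,\nu)$ is *non-degenerate* if, for some $\Lambda$, both measures have densities with values in $[1/\Lambda,\Lambda]$ on $\mathcal X$. A plan is *diffuse* if it dominates a non-zero measure $\gamma\ll\Sigma_r$ for some $r>0$.

Graphs over either variable are $\Sigma_r$-null. So a diffuse plan is induced neither by a map nor by a dual map. Its support has dimension at least $2n-1$.

**Theorem 3.5 (Deliberate waste).** *Let $n\ge2$, let $(\mu,\nu)$ be non-degenerate, and suppose that $\max\varphi>\tau$. Then:*

*(i) $\varphi$ attains its maximum on a set of positive Lebesgue measure;*

*(ii) there is a diffuse optimal plan;*

*(iii) there are infinitely many optimal plans.*

No smoothness or convexity of the profiles is needed. A maximum point of $\varphi$ turns out to have a whole sphere of partners. Unions of spheres are much larger than small sets of centres, and this forces (i). The same expansion leaves enough room to reroute mass. We use three lemmas, which are proved in Appendix A.

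**Lemma 3.6 (Expansion).** *For $r_0>0$ there is a non-decreasing function $\omega$ with $\omega(0+)=0$ such that, for all $r\ge r_0$ and all bounded Borel sets $E$,*

$$\int(M_rE)^2\,dx\le|E|\,\omega(|E|).$$

**Lemma 3.7 (Spreading).** *Let $r,\lambda,b>0$, and let $A\subset\mathcal X$ be a Borel set on which $M_r\mathcal X\ge\lambda$. There is $\varepsilon_0>0$ with the following property. For every Borel function $\rho:A\to[0,1]$ with $\int\rho\le\varepsilon_0$, there is a measure $\gamma\le(2/\lambda)\Sigma_r$ on $A\times\mathcal X$ whose first marginal is $\rho\,dx$ and whose second marginal is at most $b\,dy$.*

**Lemma 3.8 (Cycles).** *Let $\gamma$ be a non-zero measure on $\mathcal X\times\mathcal X$ with $\gamma\le C\Sigma_r$. Then there is a non-zero signed measure $\chi$ with $|\chi|\le\gamma$ whose two marginals vanish.*

*Proof of Theorem 3.5.* Fix an optimal plan $\pi$, and put $Z=\int m\,d\pi$ and $t^*=\max\varphi$.

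*Step 1: level sets.* Define

$$\zeta(t):=\min_{0\le r\le D}\frac{h(r)-t}{m(r)},\qquad A_t:=\{\varphi\ge t\},\qquad B_t:=\{\psi\le\zeta(t)\}.$$

Let $R_t$ be the set of radii that attain the minimum. The function $\zeta$ is strictly decreasing, and partners satisfy $\psi(y)\ge\zeta(\varphi(x))$. Together with (1), this gives two facts.

(a) If $x\in A_t$, $y\in\mathcal X$ and $|x-y|\in R_t$, then $y\in B_t$.

(b) Every partner of a point of $B_t$ lies in $A_t$.

Write $A,B,R$ for these sets at $t=t^*$. Since $\psi\ge\zeta(t^*)$ everywhere, for $x,y\in\mathcal X$ we have

$$y\in B\text{ and }x,y\text{ are partners}\iff x\in A\text{ and }|x-y|\in R. \tag{8}$$

The hypothesis $t^*>\tau$ means that $h(r)<t^*(1-m(r))$ for some $r$. Equivalently, $\zeta(t^*)<-t^*$. Hence $0\notin R$. Also $\zeta(t^*)<0$, so $h(r)<t^*$ for all $r\in R$. By (2),

$$0<r<\max_y|x-y|\qquad\text{for all }(x,r)\in A\times R.$$

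By convexity, each of these spheres meets the interior of $\mathcal X$. The function $(x,r)\mapsto M_r(\operatorname{int}\mathcal X)(x)$ is lower semi-continuous, and it is positive on the compact set $A\times R$. As $t\uparrow t^*$, the sets $A_t\times R_t$ enter every neighbourhood of $A\times R$. So there are $\lambda,r_0>0$ such that, for all $t\le t^*$ close to $t^*$,

$$r\ge r_0\quad\text{and}\quad M_r\mathcal X(x)\ge\lambda\qquad\text{for }(x,r)\in A_t\times R_t. \tag{9}$$

*Step 2: proof of (i).* By (b) and $m\le1$ we have $Z\nu(B_t)\le\mu(A_t)$. Thus $|B_t|\le C|A_t|$. By (a) and (9), $M_rB_t\ge\lambda$ on $A_t$ for $r\in R_t$. Lemma 3.6 gives

$$\lambda^2|A_t|\le|B_t|\,\omega(|B_t|)\le C|A_t|\,\omega(C|A_t|). \tag{10}$$

For $t<t^*$ we have $|A_t|>0$, by continuity of $\varphi$. Dividing by $|A_t|$ shows that $|A_t|$ stays bounded away from zero as $t\uparrow t^*$. Hence $|A|>0$. The first inequality in (10), at $t=t^*$, then gives $|B|>0$.

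*Step 3: one rerouting.* Choose $r_1,r_2\in R$ at which $m$ is smallest and largest on $R$. They may coincide. For $r\in R$ write

$$m(r)=\alpha_1(r)m(r_1)+\alpha_2(r)m(r_2),$$

with continuous weights $\alpha_i\ge0$ whose sum is $1$.

For $0<\varepsilon\le\nu(B)$, let $\mathcal W$ be the non-empty set of Borel functions $w:\mathcal X\to[0,1]$ that vanish outside $B$ and satisfy $\int w\,d\nu=\varepsilon$. We write $w\pi$ for $w(y)\pi(dx,dy)$. We claim that, if $\varepsilon$ is small, then for every $w\in\mathcal W$ there are $w'\in\mathcal W$ and a measure $\gamma$ on the contact set such that

- $\gamma\le(2\Lambda/\lambda)(\Sigma_{r_1}+\Sigma_{r_2})$;
- $\gamma$ and $w\pi$ have the same first marginal;
- $m\gamma$ has second marginal $Zw'\nu$.

Indeed, by (8) the measure $w\pi$ is concentrated on pairs with $x\in A$ and $|x-y|\in R$. The first marginal of $\alpha_i(|x-y|)\,w\pi$ has a density $\rho_i\le\Lambda$ and mass at most $\varepsilon/\underline m$.

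Apply Lemma 3.7 to $\rho_i/\Lambda$, with radius $r_i$ and $b=Z/(2\Lambda^2)$, and multiply the result by $\Lambda$. This gives measures $\gamma_i\le(2\Lambda/\lambda)\Sigma_{r_i}$ with first marginal $\rho_i\,dx$ and second marginal at most $Z\nu/2$.

Put $\gamma=\gamma_1+\gamma_2$. By (8), it is concentrated on pairs of partners with $y\in B$. The second marginal of $m\gamma$ is at most $Z\nu$, and its mass is

$$m(r_1)\int\rho_1+m(r_2)\int\rho_2=\int m\,w\,d\pi=Z\varepsilon.$$

This proves the claim.

*Step 4: proof of (ii).* Iterate the claim, starting from any $w_0\in\mathcal W$. This gives a sequence $w_j\in\mathcal W$ and measures $\gamma^j$ that belong to the steps $w_j\mapsto w_{j+1}$. Consider the averages

$$\bar w_N=\frac1N\sum_{j<N}w_j,\qquad \bar\gamma_N=\frac1N\sum_{j<N}\gamma^j.$$

The measures $\bar\gamma_N$ and $\bar w_N\pi$ have the same first marginal. The second marginals of $m\bar\gamma_N$ and $m\bar w_N\pi$ differ by $Z(w_N-w_0)\nu/N$.

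Along a subsequence, $\bar w_N\to w\in\mathcal W$ weakly-$*$ in $L^\infty(\nu)$, and $\bar\gamma_N\to\gamma$ weakly. The second marginal of $\pi$ is absolutely continuous with respect to $\nu$, so $\bar w_N\pi\to w\pi$ weakly. Consequently,

$$\tilde\pi:=(1-w)\pi+\gamma\in\Gamma_m(\mu,\nu).$$

This plan is concentrated on the contact set, so it is optimal. Moreover, $\int m\,d\gamma=Z\varepsilon>0$ and $\gamma\le(2\Lambda/\lambda)(\Sigma_{r_1}+\Sigma_{r_2})$. Hence $\tilde\pi$ is diffuse.

*Step 5: proof of (iii).* For at least one $i$, the restriction of $\gamma$ to $\{|x-y|=r_i\}$ is non-zero. Let $\chi$ be the signed measure that Lemma 3.8 gives for this restriction. The factor $m$ is constant on its support. So for every $|s|\le1$, the measure $\tilde\pi+s\chi$ belongs to $\Gamma_m(\mu,\nu)$ and is concentrated on the contact set. ∎

### 3.4 Failure for every pair of densities

We now show that the hypothesis of Theorem 3.5 needs no special choice of the data.

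**Theorem 3.9 (Every pair fails).** *Let $n\ge2$, and let $(\mu,\nu)$ be non-degenerate with $\mu\ne\nu$. In each of the following cases there are infinitely many optimal plans, and one of them is diffuse.*

*(i) $\tau=0$.*

*(ii) $m=e^{-kd}$, where $d$ is continuous and strictly increasing, $d(0)=0$, the ratio $h/d$ is non-decreasing, and $k$ exceeds a constant $k_0$ depending on $h,d,\mu,\nu$.*

*If $h/d\to0$ at the origin in (ii), one can take $k_0=0$.*

The idea for (ii) is to compare two bounds on $V$. Without deliberate waste, the cost is at most linear in the fraction of mass that must be lost. Exponential decay makes it at least logarithmic.

*Proof.* By Theorem 3.5, it suffices to show that $\max\varphi>\tau$.

(i) A plan of zero cost is concentrated on the diagonal, where $m=1$. This would force $\mu=\nu$. Hence $\max\varphi\ge V>0$.

(ii) Let $a=\lim_{r\downarrow0}h(r)/d(r)=\inf h/d$. Letting $r\downarrow0$ in Definition 2.3 gives $\tau\le a/k$. If $a=0$, part (i) applies for every $k>0$. So assume $a>0$, and put

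$$z_0:=\operatorname*{ess\,inf}\frac{d\mu}{d\nu}\in(0,1).$$

Suppose that $\max\varphi\le\tau$. Since $h-\tau\ge-\tau m$, formula (1) gives $\psi\ge-\tau$. Taking $y=x$ in (1) gives $\varphi\le-\psi$. Using $\mu\ge z_0\nu$ and $\int\psi\,d\nu=0$, we find

$$V\le\tau-\int(\psi+\tau)\,d\mu\le(1-z_0)\,\tau\le\frac ak\,(1-z_0).$$

On the other hand, for an optimal plan $\pi$, the bound $h\ge ad$ and Jensen's inequality give

$$V\ge-\frac ak\int\log m\,d\pi\ge-\frac ak\log Z.$$

Together, these bounds imply $Z\ge e^{z_0-1}$.

Since $z_0<e^{z_0-1}$, there is a compact set $E$ with $\mu(E)<e^{z_0-1}\nu(E)$. Choose $\delta\in(0,D)$ such that the $\delta$-neighbourhood $E^\delta$ still satisfies $\mu(E^\delta)<e^{z_0-1}\nu(E)$. Mass that reaches $E$ from outside $E^\delta$ is multiplied by at most $e^{-kd(\delta)}$. Therefore

$$e^{z_0-1}\nu(E)\le Z\nu(E)\le\mu(E^\delta)+e^{-kd(\delta)}.$$

Neither $E$ nor $\delta$ depends on $k$, so this inequality fails for all large $k$. ∎

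**Example 3.10 (Leaky buckets).** Take the quadratic cost, and one of the two losses proposed in [KMP25, Example 3.5]: $m=e^{-k|x-y|}$, or $m=1-k|x-y|$ with $kD<1$. Then $\tau=0$. However small $k>0$ is, Brenier's uniqueness theorem fails for every non-degenerate pair with $\mu\neq\nu$.

For $m=e^{-k|x-y|^2/2}$, uniqueness holds for all non-degenerate pairs when $kD^2\le2$. Each such pair with $\mu\ne\nu$ loses it once $k$ is large.

**Remark 3.11 (Non-degeneracy cannot be dropped).** Let $c=|x-y|^2/2$ and $m=e^{-kc}$, and let $\nu$ be the translate of $\mu$ by a vector $v$. Put

$$\varphi(x)=\frac1k+\frac{|v|^2}2-Ce^{kv\cdot x},\qquad \psi(y)=e^{k|v|^2/2}\Big(Ce^{kv\cdot(y-v)}-\frac1k\Big),$$

where $C>0$ is chosen so that $\int\psi\,d\nu=0$. With $s=\frac k2(|y-x|^2-|v|^2)$, one computes

$$c-\varphi-m\psi=\frac{s-1+e^{-s}}k+Ce^{kv\cdot x}\big(1-e^{-k|y-x-v|^2/2}\big).$$

The right-hand side is non-negative, and it vanishes exactly when $y=x+v$. So the translation is the unique optimal plan for every $k$.

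### 3.5 A dichotomy for exponential loss

When mass decays exponentially in the cost, deliberate waste is the only obstruction to uniqueness.

**Theorem 3.12 (Dichotomy).** *Let $n\ge2$, let $h\in C^1([0,D])$ be convex, and let $m=e^{-kc}$ with $k>0$. For a non-degenerate pair $(\mu,\nu)$, the following are equivalent:*

*(a) $\max\varphi\le1/k$;*

*(b) the optimal plan is unique;*

*(c) every optimal plan is induced by a map;*

*(d) every optimal plan is induced by a dual map;*

*(e) no optimal plan is diffuse.*

*These statements hold for all non-degenerate pairs if and only if $\underline m\ge1/e$.*

We do not assume $h'(0)=0$, so the theorem includes Monge's cost $c=|x-y|$.

*Proof.* Here $\tau=1/k$. If (a) fails, Theorem 3.5 shows that (b)–(e) all fail.

Assume (a). Let $x$ be an interior point at which $\varphi$ is differentiable. The function

$$F(r)=h'(r)\big(1-k\varphi(x)+kh(r)\big)$$

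is non-negative and strictly increasing. Let $y$ be a partner of $x$ at distance $r$. Differentiating $\varphi\le c(\cdot,y)-\psi(y)m(\cdot,y)$ at the point of equality $x$ gives

$$\nabla\varphi(x)=F(r)\,\frac{x-y}r\quad\text{if }r>0,\qquad |\nabla\varphi(x)|\le F(0)\quad\text{if }r=0.$$

Hence $x$ has only one partner. This gives (b), (c) and (e).

For (d), note that (1) gives $k\psi\ge\min_r(kh(r)-1)e^{kh(r)}=-1$. The same argument therefore applies to $\psi$, with the non-negative, strictly increasing function $h'(r)\big(e^{kh(r)}+k\psi(y)\big)$ in place of $F$.

Finally, $\underline m\ge1/e$ means $h(D)\le1/k$, and then (a) follows from (2). If $h(D)>1/k$, take non-degenerate measures with almost all their mass near opposite ends of a diameter. The second marginal of any plan is at most $\nu/\underline m$, so $V$ is close to $h(D)$. Thus $\max\varphi\ge V>1/k$. ∎

## 4 Relation to existing results

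### 4.1 Relation to non-conservative optimal transport

The closest work is [KMP25], from which we take the model, duality and the function $F_t$. For $d=h$, the proof given there yields optimal maps for $k<1/(2h(D))$. Theorem 3.2 shows that this constant can be doubled and no more.

The hypothesis $h'>\varepsilon d'$ made there implies $\tau>0$. By Theorem 3.9(i), no perturbative uniqueness result is possible when $\tau=0$. In the quadratic leaky regime $m=1-kc>0$ one has $\tau=1/k>h(D)$. So waste never pays there, which is consistent with [KMP25, Proposition 3.25].

The non-uniqueness noted in [KMP25, Remark 3.4] comes from routes on which $m$ vanishes. Ours occurs with $m$ arbitrarily close to $1$. The subsequent work [ASR+26] concerns algorithms for the discrete problem.

### 4.2 Relation to twist conditions

Injectivity of $y\mapsto P(x,y,t)$ is the twist condition for a generating function in the sense of Trudinger [Tru14]. Its use in Theorems 3.2(i) and 3.12 is standard, and goes back to [GM96] in the conservative case. The forced splitting in Theorem 3.2(ii) is reminiscent of the two-valued plans that Gangbo and McCann found for measures on hypersurfaces [GM00].

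### 4.3 Relation to high-dimensional optimal plans

For classical $C^2$ costs with non-degenerate mixed Hessian, optimal plans lie on $n$-dimensional Lipschitz manifolds [MPW12]. Non-unique plans of higher dimension are known in multi-marginal problems with rotationally symmetric data, see [CN08] and the survey [Pas15]. Theorems 3.5 and 3.9 need no symmetry of the marginals or of the domain.

Two classical ideas enter our proof. The averaging in Step 4 is the Krylov–Bogolyubov argument. Perturbing a coupling along alternating cycles, as in Lemma 3.8, is familiar from the theory of extremal doubly stochastic measures [HW95].

## A Proofs of the lemmas from Section 3.3

### A.1 Expansion

*Proof of Lemma 3.6.* The measure $\sigma_1*\sigma_1$ is rotation invariant. For $n\ge2$, the length of the sum of two independent uniform unit vectors has an absolutely continuous law. Hence $\sigma_1*\sigma_1$ has a density $j\in L^1(\mathbb R^n)$. By the symmetry of $\sigma_r$,

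$$\int(M_rE)^2\,dx=\int_E(\sigma_r*\sigma_r)(E-y)\,dy=\int_E\int_{(E-y)/r}j(\xi)\,d\xi\,dy.$$

So we can take $\omega(s)=\sup\{\int_Nj:\ |N|\le s\,r_0^{-n}\}$. ∎

### A.2 Spreading

*Proof of Lemma 3.7.* Consider the functions $\theta:A\times\mathcal X\to[0,2/\lambda]$ for which $\theta\Sigma_r$ has first marginal $\rho\,dx$. They form a bounded, closed, convex subset of $L^2(\Sigma_r)$. It contains the function $\rho(x)/M_r\mathcal X(x)$.

Let $u\le2/\lambda$ denote the density of the second marginal of $\theta\Sigma_r$. The functional $\int u^2$ is convex and continuous in $\theta$, so we can choose $\theta$ to minimize it. Put

$$N=\{u>b\},\qquad E=\{x\in A:\ M_rN(x)\ge\lambda/2\}.$$

We claim that no mass is sent from $A\setminus E$ to $N$. For $x\in A\setminus E$, let

$$q(x)=\int_{x+\xi\in N}\theta(x,x+\xi)\,\sigma_r(d\xi)$$

be the amount sent to $N$. Since $M_r(\mathcal X\setminus N)(x)\ge\lambda/2$, the unused capacity outside $N$ satisfies

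$$\int_{x+\xi\in\mathcal X\setminus N}\Big(\frac2\lambda-\theta(x,x+\xi)\Big)\sigma_r(d\xi)\ge1-\big(\rho(x)-q(x)\big)\ge q(x).$$

So we may remove the amount $q(x)$ from $N$ and distribute it in proportion to this unused capacity. This gives an admissible competitor $\theta'$, with second marginal $u'$.

If $\int_{A\setminus E}q>0$, then $\int u(u'-u)<0$, because $u>b$ on $N$ and $u\le b$ elsewhere. Moving slightly from $\theta$ towards $\theta'$ would then lower $\int u^2$. This proves the claim.

Now $|N|\le\varepsilon_0/b$. The claim, Chebyshev's inequality and Lemma 3.6 give

$$b\,|N|\le\int_Nu\le\int_E\rho\le|E|\le\frac4{\lambda^2}\,|N|\,\omega(\varepsilon_0/b).$$

If $\varepsilon_0$ is so small that $4\,\omega(\varepsilon_0/b)<b\lambda^2$, then $|N|=0$. Take $\gamma=\theta\Sigma_r$. ∎

### A.3 Cycles

*Proof of Lemma 3.8.* Write $\gamma=\theta\Sigma_r$ with $\theta$ bounded. Let $\ell$ be the image of

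$$\theta(y+\xi,y)\,\theta(y+\xi',y)\,dy\,\sigma_r(d\xi)\,\sigma_r(d\xi')$$

under the map to triples $(x,y,x')=(y+\xi,\,y,\,y+\xi')$. This measure is non-zero. Its marginals in $(x,y)$ and in $(x',y)$ are at most $C\gamma$.

Since $\sigma_r*\sigma_r$ is absolutely continuous, the marginal of $\ell$ in $(x,x')$ has a symmetric density $J$. Disintegrate

$$\ell=J(x,x')\,dx\,dx'\,\ell_{x,x'}(dy),$$

and put $J_1=\min(J,1)$. With indices modulo $4$, define a measure on $\mathcal X^8$ by

$$\Xi=\prod_{i=1}^4J_1(x_i,x_{i+1})\,\ell_{x_i,x_{i+1}}(dy_i)\,dx_i.$$

Its mass is

$$\iint\Big(\int J_1(x_1,x)\,J_1(x,x_3)\,dx\Big)^2dx_1\,dx_3.$$

This is positive, because the inner expression integrates to $\int\big(\int J_1(x,x')\,dx'\big)^2dx>0$.

The marginal of $\Xi$ in $(x_i,y_i,x_{i+1})$ is at most $|\mathcal X|^2\ell$. So its marginals in $(x_i,y_i)$ and in $(x_{i+1},y_i)$ are at most $C\gamma$.

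For $\Xi$-almost every point, the four $x_i$ are distinct. Also $y_1\neq y_4$ almost everywhere. Indeed, bounding the two factors $J_1$ that do not contain $x_1$ by $1$ shows that the marginal in $(x_1,\,y_1-x_1,\,y_4-x_1)$ is at most $C\,dx_1\otimes\sigma_r\otimes\sigma_r$, and $\sigma_r$ has no atoms.

Choose a point of $\operatorname{supp}\Xi$ with both properties, and let $\Xi'$ be the restriction of $\Xi$ to a small neighbourhood of it. Set

$$\chi=\sum_{i=1}^4\Big[(x_i,y_i)_\sharp\Xi'-(x_{i+1},y_i)_\sharp\Xi'\Big].$$

Both marginals of $\chi$ vanish, and $|\chi|\le C\gamma$. At the chosen point, the pair $(x_1,y_1)$ differs from the other seven pairs in the sum. For a small neighbourhood, the term $(x_1,y_1)_\sharp\Xi'$ is therefore not cancelled, and $\chi\ne0$. Dividing $\chi$ by $C$ finishes the proof. ∎

## References

[ASR+26] A. Acharya, Y. Sun, R. Raymond, J. Lopez-Piqueres, B. Augustino, S. Chakrabarti, J. L. Kim and C. Che. Non-conservative Sinkhorn: optimal transport with dissipation. arXiv:2612.40052.

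[Bre91] Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.* 44 (1991).

[CN08] G. Carlier and B. Nazaret. Optimal transportation for the determinant. *ESAIM Control Optim. Calc. Var.* 14 (2008).

[GM96] W. Gangbo and R. J. McCann. The geometry of optimal transportation. *Acta Math.* 177 (1996).

[GM00] W. Gangbo and R. J. McCann. Shape recognition via Wasserstein distance. *Quart. Appl. Math.* 58 (2000).

[HW95] K. Hestir and S. C. Williams. Supports of doubly stochastic measures. *Bernoulli* 1 (1995).

[KMP25] G. Kováčová, G. Menz and N. Patel. Non-conservative optimal transport. arXiv:2510.03332. Statement numbers refer to the version of October 2025.

[MPW12] R. J. McCann, B. Pass and M. Warren. Rectifiability of optimal transportation plans. *Canad. J. Math.* 64 (2012).

[Pas15] B. Pass. Multi-marginal optimal transport: theory and applications. *ESAIM Math. Model. Numer. Anal.* 49 (2015).

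[Tru14] N. S. Trudinger. On the local theory of prescribed Jacobian equations. *Discrete Contin. Dyn. Syst.* 34 (2014).
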